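\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Square Root Law for Training\\ Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ points and a linear threshold network with $W$ parameters,
the sampler of Wu and Santhanam finds a global minimum of the training
loss in about $n^W$ draws. We show that the exponent can be halved,
and that under a standard hypothesis this is the limit. For a fixed
architecture whose first layer has $D$ incoming connections, at most
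$d$ per neuron, we minimize any per-sample loss in time
$O(n^{\max(D/2,d)+\epsilon})$. Under the Min-Weight Clique hypothesis,
this exponent is exact whenever the first layer neurons read disjoint
inputs, and for a fully connected first layer of $m\ge2$ neurons the
best exponent lies between $m(d-2)/2$ and $md/2$. We also give a
polynomial time sampler of convex sets of weights that attains the
square root of the earlier success probability, up to lower order
factors, and show unconditionally that its exponent is asymptotically
optimal among samplers of its kind.
\end{abstract}

\section{Introduction}
Take $n$ points and a feedforward network of $k$ linear threshold
neurons, whose graph is fixed and whose $W$ parameters are free. Wu
and Santhanam~\cite{ws} showed how to draw the parameters in
polynomial time so that, for $W<n$, every labeling the network can
produce has probability at least $(W/2ekn)^W$. They observed that this
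is also a training algorithm. After $O(n^W\log n)$ draws, all
labelings have probably appeared, including the one of least loss.

We ask how far this exponent can be lowered. A better sampler of
labelings would help little, since a first layer with $D$ incoming
connections can produce $\Omega(n^D)$ labelings
(Remark~\ref{r:many}). Nevertheless, unless one neuron has more than
half of these connections, the best labeling can be found in about
$n^{D/2}$ steps (Theorem~\ref{t:rec}). Under the Min-Weight Clique
hypothesis we match this exponent exactly when the first layer neurons
read disjoint inputs, and up to a factor $1-2/d$ for fully connected
networks in dimension $d$ (Theorem~\ref{t:hard}). The same reduction
shows that, under the Strong Exponential Time Hypothesis, minimizing
the number of mistakes of a single neuron has exponent exactly $d$.

The gain comes from sampling convex sets of weights, chosen so that
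within a set each data point depends on only one neuron. The recursive
sampler of~\cite{ws} produces such sets if we keep the whole chain of
faces that it visits (Theorem~\ref{t:bs}). No other distribution over
such sets does substantially better (Theorem~\ref{t:blocks}).

As far as we know, the best earlier general algorithms enumerate the
behaviors of the first layer, and have exponent $md$ or more for $m$
fully connected neurons. See Khalife, Cheng and Basu~\cite{kcb}, who
follow the ReLU algorithm of~\cite{abmm}. For one neuron, exponent $d$
goes back to~\cite{jp}. On the other side, Froese and
Hertrich~\cite{fh} proved NP-hardness in the plane when $m$ grows, and
a conditional $n^{\Omega(d)}$ bound for two hidden neurons.
Conditional bounds for one halfplane appear in~\cite{mp}, and the
preprint~\cite{relu} studies the exponent for fixed ReLU
architectures. The random walk part of~\cite{ws}, continued by
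Marc~\cite{marc}, plays no role here.

Several ideas below are borrowed. Subdividing until every object is
undecided in only one factor is the method of Overmars and
Yap~\cite{oy} for Klee's measure problem, and our recursion follows
Chan's version of it~\cite{chan}. We replace their coordinate axes by
hyperplane arrangements, using random sampling as
in~\cite{clarkson,hw}. Backurs, Dikkala and Tzamos~\cite{bdt} reduced
weighted cliques to the weighted depth of boxes, and pinning
hyperplanes by close pairs of points goes back to
Megiddo~\cite{megiddo}. The obstacle in a fully connected network is
that a data point tests the same linear combination of weights in
every neuron. We get around it by storing variables as residues modulo
distinct primes, a classical encoding~\cite{sm} whose relatives also
appear in fine-grained complexity~\cite{chen}. One combination with
small coefficients then reveals different variables in different
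neurons.

\section{Setup and Notations}
A neuron with parameters $\w$ outputs $1$ if $\w\cdot\z\ge0$ and $0$
otherwise, where its \emph{input vector} $\z$ lists its inputs
followed by the constant $1$. Networks are layered and have one
output. Every neuron has at least one input and a path to the output.
We number the $k$ neurons layer by layer. Neuron $j$ has $q_j\ge2$
parameters, and $W=\sum_jq_j$. The first layer has $m$ neurons, the
$j$th of which reads $d_j$ coordinates of the input. Put
\[
  D=\sum_{j\le m}d_j,\qquad d=\max_{j\le m}d_j .
\]
The architecture is \emph{disjoint} if no coordinate is read twice.
This includes a single neuron. It is \emph{fully connected} if
$m\ge2$, all first layer neurons read the same $d\ge3$ coordinates,
and some second layer neuron reads the whole first layer.

Let $f_\W$ be the function computed with weights $\W\in\reals^W$, and
let $S_X$ be the set of labelings these functions give to a sample
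$X=(\x_1,\ldots,\x_n)$. Points may repeat. We call $\W$
\emph{tie-free} if $\w\cdot\z\neq0$ at every neuron on every sample
point. Raising all biases slightly makes $\W$ tie-free and changes no
output. So every labeling is produced by an open set of tie-free
weights.

Since outputs are binary, any sum of per-sample losses equals, up to
an additive constant,
\[
  \mathcal L(\W)=\sum_{i=1}^nc_if_\W(\x_i).
\]
Squared loss with real targets $y_i$ has $c_i=1-2y_i$. The
\emph{0--1 loss} has $c_i=\pm1$.

\smallskip\noindent\textbf{Problem} For a fixed architecture, find the
\emph{training exponent}, the infimum of all $\theta\ge1$ such that
$\mathcal L$ can be minimized in time $O(n^\theta)$.
\smallskip

Here algorithms may be randomized, the input consists of rationals of
$O(\log n)$ bits, and arithmetic on such numbers has unit cost. Except
in Proposition~\ref{p:flags} and Theorem~\ref{t:bs}, hidden constants
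may depend on the architecture.

\paragraph{Background} Theorem~\ref{t:hard} uses three standard
hypotheses, each for randomized algorithms.
\begin{itemize}
\item \emph{Min-Weight Clique}~\cite{avw,bdt}: for every $K\ge3$ and
  $\epsilon>0$ there is $c$ such that
  $\sum_{v<v'}\phi_{vv'}(\xi_v,\xi_{v'})$ cannot be minimized over
  $\xi\in\{0,\ldots,N-1\}^K$ in time $O(N^{K-\epsilon})$, given
  integer tables with $|\phi_{vv'}|\le N^c$.
\item \emph{SETH}~\cite{ip}: for every $\epsilon>0$ there is $h$ such
  that $h$-SAT on $\nu$ variables cannot be solved in time
  $O(2^{(1-\epsilon)\nu})$.
\item \emph{ETH}, through its consequence~\cite{ipz} that for some
  $c>0$, 3-colorability of $\nu$-vertex graphs cannot be decided in
  time $O(2^{c\nu})$.
\end{itemize}

\begin{remark}\label{r:many}
In a disjoint architecture, place $n/m$ points in general position in
the coordinate subspace of each first layer neuron. Let these neurons
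output $1$ at the origin, and let every later neuron compute AND. The
groups can then be labeled independently, so $|S_X|=\Omega(n^D)$.
Any distribution on $S_X$ gives some labeling probability $O(n^{-D})$.
\end{remark}

\section{Properties of hyperplane arrangements}
Let $H$ be a finite set of nonzero rational vectors spanning
$\reals^q$, and consider the centered hyperplanes normal to them. For
each face $F$ of this arrangement, let $p(F)$ be the point of its
relative interior that a fixed deterministic linear programming
algorithm finds from the sign vector of $F$. A \emph{flag} is a chain
of closed faces $F_1\subset\cdots\subset F_q$ with $\dim F_t=t$. Its
\emph{cone} is the set of strictly positive combinations of
$p(F_1),\ldots,p(F_q)$, an open subset of the chamber $F_q$.

\begin{proposition}\label{p:flags}
The cones of the flags cover $\reals^q$ outside finitely many
hyperplanes. Algorithm RS of~\cite{ws} selects a flag in polynomial
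time, each with probability at least $2^{-q}|H|^{1-q}$.
\end{proposition}
\begin{proof}
The faces are pointed because $H$ spans, and the cones are the full
dimensional cells of their barycentric subdivision. On its way down,
RS restricts $q-1$ times to a uniformly chosen hyperplane, out of at
most $|H|$. This gives subspaces $E_1\subset\cdots\subset E_q$. On its
way up it picks one of the two rays $F_1$ of $E_1$, and then for each
$t\ge2$ one of the two $t$-dimensional faces $F_t\subset E_t$ that
contain $F_{t-1}$. Every flag arises from such a sequence of choices.
Faces can be stored as sign vectors, so rational arithmetic suffices.
\end{proof}

A hyperplane \emph{crosses} a relatively open convex set if it meets
the set without containing it. A vector crosses a cone if its normal
hyperplane does.

\begin{proposition}[Cuttings~\cite{matousek,chazelle}]\label{p:cut}
Fix $d$ and $\rho\ge2$. Given a multiset of $s$ hyperplanes in
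$\reals^d$, one can partition $\reals^d$ in time $O(s)$ into at most
$C_d\rho^d$ relatively open, possibly unbounded simplices, each
crossed by at most $s/\rho$ of the hyperplanes.
\end{proposition}

\begin{proposition}[as in~\cite{clarkson}]\label{p:loc}
Fix $d$ and $\epsilon>0$. Given a finite set $P\subset\reals^d$ and at
most $s$ halfspaces with costs, $s\ge2$, one can do the following in
time $O(s^{d+\epsilon}+|P|\log s)$: split $P$ into
$O(s^{d+\epsilon})$ classes whose members lie in the same halfspaces,
and find for each point the total cost of the halfspaces containing
it.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{p:cut} recursively with a large constant
$\rho$. Of the halfspaces that a simplex receives, it passes on those
whose boundary crosses it, and it stores the total cost of those that
contain it. The resulting tree has depth $O(\log s)$ and is built in
time $O(s^{d+\epsilon})$. Send each point down to its leaf.
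\end{proof}

\section{Training networks}
Section~\ref{s:bs} gives a sampler whose running time is polynomial in
both the sample and the network. Section~\ref{s:rec} uses the same
idea recursively to obtain a sharper exponent when the architecture is
fixed.

\subsection{The sampling approach}\label{s:bs}
Let $B=\Delta_1\times\cdots\times\Delta_k$, where
$\Delta_j\subset\reals^{q_j}$ is an open convex cone. We evaluate a
sample point on all of $B$ at once, going through the neurons in
order. If the input vector of neuron $j$ does not cross $\Delta_j$,
its output is known. The first neuron whose cone is crossed, if there
is one, is the \emph{pivot} of the point. There the evaluation splits
into two branches, one for each output. We call $B$ a \emph{block} if
no sample point meets a second crossing in either branch.

On a block, each $f_\W(\x_i)$ is constant or is determined by the sign
of one linear form in the weights of one neuron. Hence the condition
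that a tie-free $\W\in B$ produces a given labeling is either
impossible or a system of strict linear inequalities.

Algorithm BS (for Block Sampling) draws a block without looking at any
labels.

\begin{algorithm}[t]
\caption{BS}
\textbf{Input:} an architecture and a sample $X$\\
\textbf{Output:} a block $\Delta_1\times\cdots\times\Delta_k$\\[2pt]
Let $\lambda=\ln(n+1)$ and $b=\lceil2W\sqrt{n\lambda}\,\rceil$.
For $j=1,\ldots,k$:
\begin{itemize}
\item[1.] Evaluate the sample on $\Delta_1,\ldots,\Delta_{j-1}$. A
  point that has a pivot gives two input vectors to neuron $j$, one
  per branch. Any other point gives one.
\item[2.] Draw $b$ sample points uniformly, with replacement.
\item[3.] Let $H$ consist of the $q_j$ unit coordinate vectors, the
  input vectors of the drawn points, and those of all points that have
  a pivot.
\item[4.] Run RS on $H$, and let $\Delta_j$ be the cone of its flag.
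\end{itemize}
\end{algorithm}

\begin{theorem}\label{t:bs}
Algorithm BS runs in polynomial time and always outputs a block.
Almost every $\W\in\reals^W$ lies in the output with probability at
least
\[
  \Bigl(72\,W\sqrt{n\ln(n+1)}\Bigr)^{-(W-k)} .
\]
Given any labeling in $S_X$, one run followed by a linear program
finds weights producing it with at least this probability.
\end{theorem}
\begin{proof}
No vector of $H$ crosses $\Delta_j$, so a point that has a pivot never
meets a second crossing. Thus the output is a block.

Only finitely many sets $H$ can occur. So for almost every
$\W=(\w_1,\ldots,\w_k)$, each $\w_j$ is orthogonal to no possible
input vector, and lies in the cone of some flag whatever $H$ is. Fix
such a $\W$. Call round $j$ \emph{successful} if $\w_j\in\Delta_j$ and
at most $q_j(q_j+1)\lambda n/b$ points get pivot $j$. Suppose all
earlier rounds were successful, and write $q=q_j$. At most
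$2W^2\lambda n/b\le b/2$ points have a pivot, so $|H|\le q+2b\le3b$.

For each point $\x_i$ without a pivot, let $\z_i$ be its input vector,
and for $\mathbf v\in\reals^q$ put
\[
  T(\mathbf v)=\{i:(\mathbf v\cdot\z_i)(\w_j\cdot\z_i)<0\}.
\]
By Sauer's lemma there are at most $(n+1)^q$ such sets. Step~2 misses
a given set of size at least $(q+1)\lambda n/b$ with probability at
most $(n+1)^{-q-1}$. So with probability at least $1/2$ it hits all
sets $T(\mathbf v)$ of that size.

Suppose this happens, and Step~4 picks the cone containing $\w_j$.
Each of its $q$ generators $\mathbf v$ lies in the closed chamber of
$\w_j$. Hence $T(\mathbf v)$ contains no drawn point, and has fewer
than $(q+1)\lambda n/b$ elements. If $\z_i$ crosses the cone, then
$i\in T(\mathbf v)$ for some generator. The round is therefore
successful. By Proposition~\ref{p:flags} and $q\ge2$, this has
conditional probability at least
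\[
  \tfrac12\,2^{-q}(3b)^{1-q}\ge(24b)^{1-q}.
\]
Multiply over the rounds and use $b\le3W\sqrt{n\lambda}$. The last
claim follows because each labeling is produced by an open set of
tie-free weights.
\end{proof}

\subsection{A recursive approach}\label{s:rec}
Once a point depends on a single neuron, its loss can be charged to
the candidate weights of that neuron, and the point can be dropped. We
do this at every scale.

\begin{theorem}\label{t:rec}
For every fixed architecture and $\epsilon>0$, a deterministic
algorithm minimizes $\mathcal L$ in time
$O(n^{\max(D/2,\,d)+\epsilon})$.
\end{theorem}
\begin{proof}
The later layers compute one of finitely many Boolean functions of the
first layer outputs, and we treat each in turn. We may take the
weights tie-free and the first layer biases equal to $\pm1$, and we
treat each choice of signs in turn. Neuron $j\le m$ is now a point of
$\reals^{d_j}$. Each sample point defines a hyperplane in this space,
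or none if the neuron reads only zeros from it.

A \emph{subproblem} consists of $s$ active sample points and, for each
$j\le m$, a list $P_j\subset\reals^{d_j}$ of $O(1+s^{d+\epsilon})$
candidates with costs. The task is to choose one candidate from each
list, minimizing their total cost plus the loss on the active points.
Initially all points are active, and $P_j$ has one candidate of cost
zero in each chamber. These lists take time $O(n^d\log n)$ to
build~\cite{eos}. If $s=0$ we take the cheapest candidates.

Otherwise, fix a large integer $\rho$ and choose simplices
$\Delta_1,\ldots,\Delta_m$ in order, as follows. Call an active point
\emph{marked} if its hyperplane crossed one of the simplices already
chosen. Inductively, at most $(j-1)s/\rho$ points are marked when we
reach neuron $j$. List the hyperplane in $\reals^{d_j}$ of each active
point once, and that of each marked point $\rho$ more times. This
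multiset has size at most $ms$. Proposition~\ref{p:cut} with parameter
$m\rho$ gives $O(\rho^{d_j})$ simplices, each crossed by at most
$s/\rho$ active points and at most $s/\rho^2$ marked points. Branch
over these choices of $\Delta_j$.

There are at most $C\rho^D$ branches, with $C$ independent of $\rho$.
In each, at most $ms/\rho^2$ points cross two or more simplices, and
only these stay active. Replace $P_j$ by $P_j\cap\Delta_j$, discarding
the branch if a list becomes empty. On $\prod_j\Delta_j$, the loss of
any other point is a constant plus a multiple of the output of one
neuron. Add these losses to the costs using Proposition~\ref{p:loc}.
Then apply that proposition to the points that stay active, and keep
the cheapest candidate in each class. This preserves the optimum of
the branch and restores the bound on the lists.

The running time therefore satisfies
\[
  T(s)\le C\rho^D\,T(\lfloor ms/\rho^2\rfloor)+O(s^{d+2\epsilon}).
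\]
Let $\theta=\max(D/2,d)+2\epsilon$, and choose $\rho$ so that
$C\rho^D(m/\rho^2)^\theta\le1/2$. Then $T(s)=O(s^\theta)$, and
$\epsilon$ was arbitrary.
\end{proof}

\section{Lower bounds}
From now on the architecture is disjoint or fully connected. Put
$r_j=d_j$ in the first case and $r_j=d-2$ in the second, and let
\[
  R=\sum_{j\le m}r_j,\qquad r=\max_{j\le m}r_j .
\]
A \emph{slot} is a pair $(j,p)$ with $j\le m$ and $p\le r_j$. An
\emph{array} $a$ assigns a real number to each of the $R$ slots. Its
row $a_j\in\reals^r$ is padded with zeros. We write $[A]^R$ for the
arrays with entries in $\{1,\ldots,A\}$, and $e_p$ for the unit
vectors of $\reals^r$. A \emph{read} of $a_j$ at $(u,s)$ is the bit
$\one[a_j\cdot u<s]$ or its complement.

Section~\ref{s:probe} forces the first layer to store an array that
sample points can read. Section~\ref{s:enc} turns this into a lower
bound on time, and Section~\ref{s:blocks} into a limit on sampling.

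\subsection{Probing the first layer}\label{s:probe}
\begin{lemma}\label{l:probe}
For every large integer $A$ one can construct $O(1)$ labeled points,
the \emph{anchors}, and \emph{probes} $\x(i,u,s)$ and $\x(i,j,u,s,t)$
with the properties below. Here $i\ne j$ are rows,
$u\in\mathbb Z_{\ge0}^r$ has $\|u\|_1\le A$, and $s,t\in(0,2A^2)$ are
non-integer rationals.
\begin{itemize}
\item[(i)] If a tie-free $\W$ fits the anchors, there is an array $a$
  such that $f_\W(\x(i,u,s))$ is a read of $a_i$ at $(u,s')$, and
  $f_\W(\x(i,j,u,s,t))$ is the product of reads of $a_i$ at $(u,s')$
  and of $a_j$ at $(u,t')$. The numbers $s',t'$ depend on the probe
  and are within $A^{-2}$ of $s,t$. Which reads are complemented is
  known in advance and does not depend on $u,s,t$.
\item[(ii)] In (i), the bit $\one[a_i\cdot u<s']$ is the output of a
  first layer neuron or its complement. The bijection between rows and
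  neurons and these polarities depend only on $\W$. We call them the
  \emph{type} of $\W$.
\item[(iii)] For each $\alpha\in[A]^R$, some $\W$ fits the anchors and
  has the outputs in (i) with $a=\alpha$, $s'=s$ and $t'=t$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Disjoint architectures.} Let $\mathbf v_j$ be twice the first
unit vector among the coordinates of neuron $j$. The anchors are the
origin, labeled $1$, and all $\mathbf v_j$ and
$\mathbf v_i+\mathbf v_j$, labeled $0$. The probe $\x(i,u,s)$ has the
first $r_i$ entries of $u/s$ in the coordinates of neuron $i$, and
zeros elsewhere. Put $\x(i,j,u,s,t)=\x(i,u,s)+\x(j,u,t)$.

A tie-free $\W$ has nonzero first layer biases. So neuron $j$ agrees
on $\x$ with its output at the origin exactly when
$a_j\cdot\x^{(j)}<1$. Here $\x^{(j)}$ lists the coordinates it reads,
and $a_j$ is minus its weight vector divided by its bias. If $\W$ fits
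the anchors, the network outputs $1$ when all $m$ neurons agree, and
$0$ when one or two disagree. This proves (i) and (ii). For (iii), let
neuron $j$ compute $\one[\alpha_j\cdot\x^{(j)}\le1]$, and let every
later neuron compute AND.

\emph{Fully connected architectures.} Write an input as $(z,y)$, with
$z=(z_0,z_1)\in\reals^2$ and $y\in\reals^r$. Let
\[
  \ell_j(z)=z_0+jz_1+j^2,\qquad 1\le j\le m .
\]
No two of the lines $\ell_j=0$ are parallel and no three meet. For
$\beta\in\{0,1\}^m$ define the threshold function
\[
  g(\beta)=\one\Bigl[\sum_j(-1)^{j+1}(1-\beta_j)\ge\tfrac12\Bigr].
\]
Give each cell of the line arrangement the pattern
$\beta_j=\one[\ell_j>0]$. Its zeros form an interval of indices, and
$g=1$ exactly when this interval is nonempty and both its ends are
odd. In the four cells around the crossing of lines $i<j$, the
interval starts at $i$ or $i+1$ and ends at $j-1$ or $j$. So exactly
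one of the four has $g=1$. In particular, each line contains a segment
that avoids the other lines and across which $g$ changes. Fix $m+1$
rational points $\zeta$ on each of these $m$ segments.

Let $\gamma=A^{-6}$. The anchors are one fixed point of each cell,
placed in the plane $y=0$, and all pairs $\zeta\pm(\gamma,0)$, placed
in the plane $y=0$ and in each plane $y=\frac{\gamma}{2A}e_p$. An
anchor is labeled by the value of $g$ on the cell of its $z$.

Let $\eta=A^{-3}$. All probes have $y=\eta u$. For $\x(i,u,s)$ take
$z=\zeta+(\eta s,0)$, with $\zeta$ a fixed one of the points on line
$i$. For $\x(i,j,u,s,t)$ take the $z$ with $\ell_i(z)=\eta s$ and
$\ell_j(z)=\eta t$.

Suppose a tie-free $\W$ fits the anchors. In each plane, every pair is
separated by a first layer neuron, so for each line $j$ some neuron
separates two of its $m+1$ pairs. The zero set of that neuron in that
plane is then a line
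\[
  z_0+(j+O(\gamma))z_1+j^2+O(\gamma)=0 .
\]
For large $A$, this matches the $m$ lines with the $m$ neurons. The
matching is the same in all the planes, because the zero lines of one
neuron are parallel. Hence the neuron matched with line $j$ computes
the sign of a nonzero multiple of
\[
  \tilde\ell_j(z)-a_j\cdot y,
\]
where the coefficients of $\tilde\ell_j-\ell_j$ are $O(\gamma)$.
Comparing the planes gives $a_{jp}\gamma/2A=O(\gamma)$, so
$a_{jp}=O(A)$. Put $\beta_j=\one[a_j\cdot y<\tilde\ell_j(z)]$. The
anchors in the cells force the network to output $g(\beta)$ whenever
$\beta$ is the pattern of a cell.

On a probe, $z$ is within $O(1/A)$ of the point $\zeta$ or of the
crossing, and $a_l\cdot y=O(1/A)$ for all $l$. So the bits of the
other lines keep the values they have at that point. The probed bit is
$\beta_i=\one[a_i\cdot u<s+O(\gamma/\eta)]$, and likewise for
$\beta_j$. Since $g=1$ on exactly one of the two or four adjacent
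cells, (i) and (ii) follow. For (iii), use the neurons
$\one[\alpha_j\cdot y\le\ell_j(z)]$, compute $g$ in the second layer,
and pass it on to the output. This fits the anchors, on which
$|\alpha_j\cdot y|\le\gamma/2$.
\end{proof}

\subsection{Storing variables in the weights}\label{s:enc}
A probe reads two rows along the same vector $u$. The next lemma shows
that this costs almost nothing when each slot holds many variables.

\begin{lemma}\label{l:enc}
Fix $L\ge h\ge2$ and $\kappa\in\{1,2\}$. Assign variables with values
in $\{0,\ldots,N-1\}$ to the slots, at most $L$ per slot. Let
$\phi=\sum_I\phi_I$, where $I$ ranges over sets of at most $h$
variables that occupy at most $\kappa$ rows, and $\phi_I$ is an
integer table with $|\phi_I|\le\Phi$. In time $O(N^{\kappa(L+h)})$ one
can build a sample with integer coefficients such that
\[
  \sum_i|c_i|=O(\Phi N^{\kappa(L+h)})
\]
and $\min\mathcal L$ equals $\min\phi$ plus a known constant.
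\end{lemma}
\begin{proof}
We may assume $N$ is large. Give each variable $v$, in slot
$(j_v,p_v)$, its own prime $Q_v\in[N,2N]$. Let $A=(2N)^L$. An array
$\alpha\in[A]^R$ gives $v$ the value
$(\alpha_{j_vp_v}\bmod Q_v)\bmod N$. By the Chinese remainder theorem,
every assignment arises from some $\alpha$.

For each $I$, let $Q_I=\prod_{v\in I}Q_v$ and
\[
  u_I=\sum_{v\in I}\frac{Q_I}{Q_v}\,e_{p_v}.
\]
Then $\|u_I\|_1\le h(2N)^{h-1}\le A$, and for each $v\in I$,
\[
  \alpha_{j_v}\cdot u_I\equiv\frac{Q_I}{Q_v}\,\alpha_{j_vp_v}
  \pmod{Q_v}.
\]
The factor $Q_I/Q_v$ is invertible modulo $Q_v$. So $\phi_I$ is a
function $\psi_I$ of the one or two integers $\alpha_j\cdot u_I$, for
the rows $j$ that $I$ occupies. These integers lie in
$\{1,\ldots,U\}$, where $U=h(2N)^{h-1}A=O(N^{L+h})$. Extend $\psi_I$
by zero to all other integer arguments. The sample has three parts.

\emph{Tables.} By telescoping, $\psi_I$ is a linear combination of
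reads, or of products of two reads, along $u_I$ at the thresholds
$\frac12,\frac32,\ldots,U+\frac12$. Up to sign, the coefficients are
the first differences or the mixed second differences of $\psi_I$, so
they are at most $4\Phi$ in size. Include the corresponding
$O(U^\kappa)$ probes with these coefficients, and let $E$ be their
total loss over all $I$.

Let a tie-free $\W$ fit the anchors, with array $a$. With exact
thresholds, the probes of $I$ would sum to a value of $\psi_I$. The
errors in Lemma~\ref{l:probe} matter for at most one threshold in each
row, hence for $O(U^{\kappa-1})$ probes. Thus
$|E|\le C\Phi U^{\kappa-1}$ for an integer constant $C$. If $a$ is
entrywise within $1/(5A)$ of some $\alpha\in[A]^R$, then each
$a_j\cdot u_I$ is within $1/5$ of $\alpha_j\cdot u_I$, and $E$ is
exactly the value of $\phi$ at $\alpha$.

\emph{Windows.} Let $M=2C\Phi U^{\kappa-1}+1$. For each slot $(j,p)$
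and each $t\in\{1,\ldots,A\}$, include the two probes
$\x(j,e_p,t\pm\frac1{10A})$. Give them the coefficients $M$ and $-M$,
ordered so that the pair contributes $-M$ if its two reads differ and
$0$ otherwise. At most one pair per slot contributes. If the pair at
$t$ does, then $|a_{jp}-t|\le1/(5A)$.

\emph{Anchors.} Let $M'$ be one more than the sum of the absolute
values of all coefficients so far. Give anchors labeled $0$ the
coefficient $M'$, and anchors labeled $1$ the coefficient $-M'$.

Compare a tie-free minimizer with the networks of
Lemma~\ref{l:probe}(iii). By the choice of $M'$ it fits the anchors.
By the choice of $M$ it then collects $-M$ in every slot. So its loss
is a known constant plus a value of $\phi$, and those networks attain
every such value. The bounds on time and on $\sum_i|c_i|$ follow from
$A\le U$. All coordinates have $O(\log N)$ bits.
\end{proof}

\begin{theorem}\label{t:hard}
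Consider a disjoint or fully connected architecture.
\begin{itemize}
\item[(a)] Under the Min-Weight Clique hypothesis, its training
  exponent is at least $\max(R/2,\,r)$.
\item[(b)] For the 0--1 loss alone, the exponent is at least $r$ under
  SETH, and at least $c'R$ under ETH, where $c'>0$ is absolute.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose training takes time $O(n^\theta)$, with $\theta\ge1$.

(a) Take a clique instance with $K=RL$ variables, and put $L$ of them
in each slot. Lemma~\ref{l:enc} with $h=\kappa=2$ solves it in time
$O(N^{2(L+2)\theta})$. If $\theta<R/2$, this exponent is below $K$ for
large $L$. Next take $K=rL$ and use only a longest row. Now
$\kappa=1$, and the exponent $(L+2)\theta$ is below $K$ for large $L$
if $\theta<r$.

(b) Repeating each point $|c_i|$ times turns the sample of
Lemma~\ref{l:enc} into an instance of the 0--1 loss. Given an $h$-CNF
formula on $\nu$ variables, split these into $rL$ groups, each a
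variable with $N=2^{\lceil\nu/(rL)\rceil}$ values. Store them in a
longest row, and let $\phi$ count violated clauses. We decide
satisfiability in time
\[
  2^{\nu\theta(L+h)/(rL)}\operatorname{poly}(\nu).
\]
If $\theta<r$, then for every $h$ a large $L$ brings the coefficient
of $\nu$ below $(1+\theta/r)/2<1$, contrary to SETH.

Given a graph on $\nu$ vertices, split them into $2R$ groups, each
with at most $N=3^{\lceil\nu/(2R)\rceil}$ colorings, and let $\phi$
count monochromatic edges. With $L=h=\kappa=2$ we decide
3-colorability in time $3^{4\theta\nu/R}\operatorname{poly}(\nu)$. So
ETH bounds $\theta/R$ from below.
\end{proof}

Together with Theorem~\ref{t:rec}, this gives the following.

\begin{corollary}\label{c:main}
Under the Min-Weight Clique hypothesis, every disjoint architecture
has training exponent exactly $\max(D/2,d)$. Every fully connected
architecture has training exponent between $m(d-2)/2$ and $md/2$.
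\end{corollary}

\subsection{Limits of sampling blocks}\label{s:blocks}
The last bound needs no hypothesis, and allows the sampler unlimited
time.

\begin{theorem}\label{t:blocks}
For a disjoint or fully connected architecture and every large $n$,
there is a sample $X$ of $n$ points with the following property. For
every distribution over blocks, there is a labeling in $S_X$ such that
the random block contains weights producing it with probability only
$O(n^{-(R-r)/2})$.
\end{theorem}
\begin{proof}
Take the anchors, the window probes, and all probes $\x(i,j,u,s,t)$
with $u$ of the form $e_p$ or $e_p+e_{p'}$ and with half-integers
$s,t\in(0,2A)$. These are $O(A^2)$ points. Choose $A=\Theta(\sqrt n)$
and repeat points to reach $n$. For $\alpha\in[A]^R$, let $Y_\alpha$
be the labeling given by Lemma~\ref{l:probe}(iii). A block is open, so
if it contains weights producing $Y_\alpha$, it contains tie-free
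ones. The windows force their array to be within $1/(5A)$ of $\alpha$.

Suppose one block contains tie-free weights of the same type for
$Y_\alpha$ and $Y_{\alpha'}$, and that $\delta=\alpha-\alpha'$ has
$\delta_{ip}\ne0$ and $\delta_{jp'}\ne0$ with $i\ne j$. One of the
vectors $u=e_p,\ e_{p'},\ e_p+e_{p'}$ has both $\delta_i\cdot u\neq0$
and $\delta_j\cdot u\ne0$. Choose half-integers $s$ between
$\alpha_i\cdot u$ and $\alpha'_i\cdot u$, and $t$ between
$\alpha_j\cdot u$ and $\alpha'_j\cdot u$. By Lemma~\ref{l:probe}(ii),
the two networks differ at two first layer neurons on
$\x(i,j,u,s,t)$. This point crosses two cones, which a block does not
allow.

So for a given block and type, any two of the arrays $\alpha$ that
occur differ in just one row. This must be the same row for all pairs,
so at most $A^r$ arrays occur. There are at most $m!\,2^m$ types.
Averaging over $\alpha$, some $Y_\alpha$ has probability at most
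$m!\,2^mA^{r-R}$.
\end{proof}

For one fully connected hidden layer, Theorem~\ref{t:bs} has exponent
$m(d+1)/2$ and Theorem~\ref{t:blocks} has exponent $(m-1)(d-2)/2$.
Both are $(\frac12-o(1))W$ as $m$ and $d$ grow.

\begin{remark}
We have not closed the additive gap of $m$ in Corollary~\ref{c:main}.
Also, the bound $R/2$ in Theorem~\ref{t:hard} uses coefficients $c_i$
of polynomial size. For general architectures we have not determined
the exact exponent for the 0--1 loss, or for deciding whether a given
labeling lies in $S_X$.
\end{remark}

\end{document}
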